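# Sharp Wasserstein rates for multiplicative class functions on the symmetric group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeindler proved a central limit theorem with Wasserstein rate $O(\log^{-1/2}n)$ for multiplicative class functions under the Ewens measure with parameter $\theta$, subject to Diophantine hypotheses. We determine how far this can be improved. For the characteristic polynomial we find the order of the Wasserstein distance at every point $e^{2\pi it}$ with $t$ irrational. The rate $O(\log^{-1/2}n)$ holds if and only if the continued fraction denominators of $t$ satisfy $\sum q_k^{-1}\log^2q_{k+1}<\infty$ and $\log q_{k+1}=O(q_k^\theta)$. Under Zeindler's hypotheses we compute the exact constant in the rate for a non-degenerate real or imaginary part. We also show that no affine normalisation of such a part comes closer to the standard normal law than $(c_*-o(1))/(\theta\log n)$, where $c_*=\log 2/(6\sqrt{2\pi})$ is best possible.

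## 1. Introduction

Keating and Snaith [12] showed that the logarithm of the characteristic polynomial of a Haar unitary matrix is asymptotically Gaussian on the unit circle. For the characteristic polynomial $Z_n(x)=\det(I-xP)$ of a random permutation matrix $P$, the arithmetic of $x$ matters. Hambly, Keevash, O'Connell and Stark [9] obtained the Gaussian limit at points of finite type. Zeindler extended this to the logarithms $w^n(f)(x)$ of the multiplicative class functions of [7], and he added a rate. The notation is explained in Section 2.

**Theorem 1.1** (Zeindler [18]). *Let $S_n$ carry the Ewens measure and let $f:S^1\to\mathbb C$ be real analytic. Suppose that $x$ is of finite type and $f$ vanishes only at roots of unity, or that $x$ is a root of unity and no $f(x^m)$ is zero. Then*
$$\frac{w^n(f)(x)}{\sqrt{\log n}}-\theta\sqrt{\log n}\;m(f)\tag{1.1}$$
*tends in law to a complex normal variable $\mathcal N$. The Wasserstein distance between the real parts is $O(\log^{-1/2}n)$. The same bound holds for the imaginary parts, and for a weakened distance in the plane.*

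Later work treats several points at once [6], more general measures [11] and the maximum of $|Z_n|$ [5]. For general linear combinations of cycle counts there are Berry–Esseen estimates by Manstavičius [15] and Zacharovas [17]. To our knowledge, it has not been determined at which points the Wasserstein rate of Theorem 1.1 holds, or when it can be beaten. We prove the following.

* For $Z_n(x)$ we find the order of the distance at every $x\in S^1$ that is not a root of unity (Theorem 2.2). This gives a necessary and sufficient condition for the rate $O(\log^{-1/2}n)$, whose form changes at $\theta=1/2$. The condition for the distance to tend to zero changes at $\theta=2/3$.
* Under the hypotheses of Theorem 1.1, the rate holds for the full Wasserstein distance in the plane. For a non-degenerate real or imaginary part we compute its exact constant (Theorem 2.4). For the real part at a point of finite type, the distance then has order either $\log^{-1/2}n$ or $\log^{-1}n$, and both orders occur.
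* Under the same hypotheses, no centring and scaling gives a rate better than $\log^{-1}n$. We find the sharp universal constant in this lower bound (Theorem 2.5).

The constant in Theorem 2.4 has the form found by Esseen [8] for independent summands. Its lattice term, however, can be present even when the numbers being summed lie in no lattice. It then comes from the fact that the cycle lengths add up to $n$.

Section 2 contains the definitions and the main theorems, and Section 3 collects the tools. In Section 4 we prove an auxiliary bound for arbitrary sequences, which we apply to $Z_n(x)$ in Section 5. The exact constants are computed in Section 6. Section 7 gives three further counterexamples.

## 2. Definitions and main theorems

We write $e(s)=e^{2\pi is}$, $x=e(t)$ and $L=\log n$ with $n\ge3$. The distance from $s$ to $\mathbb Z$ is $\|s\|$. Implied constants may depend on $\theta$, $f$ and $x$.

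### 2.1. The Ewens measure

Fix $\theta>0$. The Ewens measure gives a permutation with $j$ cycles a probability proportional to $\theta^j$. Let $C_m=C_m^{(n)}$ be the number of cycles of length $m$, and put $b_n=\binom{n+\theta-1}{n}$. We use the standard formulas (see [2])
$$\sum_{n\ge0}b_n\,\mathbb E\Big[\prod_m u_m^{C_m^{(n)}}\Big]z^n=\exp\Big(\theta\sum_{m\ge1}\frac{u_mz^m}{m}\Big),\tag{2.1}$$
$$\mathbb E\,C_m^{(n)}=\frac\theta m\,\frac{b_{n-m}}{b_n}\asymp\frac1m\Big(\frac{n-m+1}{n}\Big)^{\theta-1}\qquad(1\le m\le n).\tag{2.2}$$

### 2.2. Multiplicative class functions and distances

Let $f\not\equiv0$ be real analytic on $S^1$, with $f(x^m)\neq0$ for all $m\ge1$. Put $c(s)=\log f(e(s))$, with imaginary part in $(-\pi,\pi]$, and $c(s)=0$ at the zeros of $f$. Then
$$w^n(f)(x)=\sum_{m=1}^n c(mt)\,C_m .$$
The choice $f(z)=1-z$ gives $\log Z_n(x)$.

Let $\mathbb T_x$ be the closure of $\mathbb Zt$ in $\mathbb R/\mathbb Z$. Integrals in $s$ refer to its Haar probability measure. Let $\nu$ be the law of $c(s)$ on $\mathbb C=\mathbb R^2$, and let $m(f)$ be its mean. The variable $\mathcal N$ is centred normal with covariance matrix $\theta\int zz^{T}d\nu(z)$.

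The Wasserstein distance $d_W(X,Y)$ is the supremum of $|\mathbb E\psi(X)-\mathbb E\psi(Y)|$ over $1$-Lipschitz functions $\psi$. It equals the minimum of $\mathbb E|X-Y|$ over all couplings. On $\mathbb R$ it is also the $L^1$ distance between the distribution functions. The weak distance of [18] uses only smooth $\psi$ whose first and second partial derivatives are bounded by $1$.

We denote by $D_n$ the Wasserstein distance in the plane between (1.1) and $\mathcal N$. We write $D_n^{\rm weak}$ for the weak distance, and $D_n^{\rm Re}$, $D_n^{\rm Im}$ for the distances between the real and the imaginary parts.

**Definition 2.1.** The point $x$ is of *finite type* if $\|mt\|\gg m^{-A}$ for some $A$ and all $m\ge1$. The pair $(f,x)$ is *admissible* if $x$ is of finite type or a root of unity, and $|f(x^m)|\gg m^{-A}$ for some $A$ and all $m\ge1$.

The pairs in Theorem 1.1 are admissible, because $\|mt-j/r\|\ge\|rmt\|/r$ and the zeros of $f$ have finite order.

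### 2.3. The main theorems

For irrational $t$, let $1=q_0<q_1<\cdots$ be the distinct denominators of its convergents. For $q_k\le m<q_{k+1}$ put $r_m=\log(q_{k+1}/m)$ if $q_k\mid m$, and $r_m=0$ otherwise. Set
$$R_n=\sum_{m=1}^n r_m\,\mathbb E\,C_m^{(n)} .$$

**Theorem 2.2.** *Let $f(z)=1-z$, let $\theta>0$ and let $t$ be any irrational number. Then*
$$\sqrt{\log n}\;D_n=R_n+O\big(1+\sqrt{R_n}\big).\tag{2.3}$$
*The same formula holds for $D_n^{\rm Re}$ and $D_n^{\rm weak}$. Moreover $D_n\asymp(1+R_n)/\sqrt{\log n}$.*

**Corollary 2.3.** *In the setting of Theorem 2.2, the following statements hold for $D_n$, and equally for $D_n^{\rm Re}$ and $D_n^{\rm weak}$.*

1. *$D_n=O(\log^{-1/2}n)$ if and only if*
$$\sum_k\frac{\log^2q_{k+1}}{q_k}<\infty\qquad\text{and}\qquad\log q_{k+1}=O(q_k^\theta).\tag{2.4}$$
2. *For $0\le\gamma<1/2$, we have $D_n=O(\log^{-\gamma}n)$ if and only if*
$$\log q_{k+1}=O\Big(\min\big\{q_k^{2/(3+2\gamma)},\ q_k^\theta\log^{1/2-\gamma}q_k\big\}\Big).$$
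*This equivalence also holds with $o$ in place of $O$ on both sides. In particular, $D_n\to0$ if and only if $\log q_{k+1}=o(\min\{q_k^{2/3},q_k^\theta\sqrt{\log q_k}\})$.*

For comparison, finite type means $\log q_{k+1}=O(\log q_k)$. The first condition in (2.4) is Wilton's criterion for the convergence of $\sum\tau(m)\cos(2\pi mt)/m$, where $\tau$ is the divisor function [16], [3]. It implies the second condition exactly when $\theta\ge1/2$. The second condition comes from permutations consisting of a single cycle, whose probability has order $n^{-\theta}$.

Now let $(f,x)$ be admissible and let $g$ be $\operatorname{Re}c$ or $\operatorname{Im}c$. Write $D_n(g)$ for the corresponding distance $D_n^{\rm Re}$ or $D_n^{\rm Im}$, and put
$$A_n=\sum_{m=1}^n g(mt)C_m,\qquad \mu_r=\int g^r\,ds,\qquad \beta_1=\theta\sum_{m\ge1}\frac{g(mt)-\mu_1}{m}-\theta\mu_1\frac{\Gamma'(\theta)}{\Gamma(\theta)} .$$
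The series converges by Lemma 3.3. We call $g$ *non-degenerate* if $\mu_2>0$. In that case Lemma 6.1 shows that the group
$$\mathcal H=\{\xi\in\mathbb R:\ e^{i\xi g}\text{ agrees a.e. with a character of }\mathbb T_x\}$$
is discrete. We define the *span* $h$ by $\mathcal H=(2\pi/h)\mathbb Z$, with $h=0$ if $\mathcal H=\{0\}$. We call $g$ *curved* if $x$ is not a root of unity and $g$ is smooth with $g''\ne0$ on some arc.

From now on $G$ is standard normal and $V$ is uniform on $[-\frac12,\frac12]$. They are independent of each other and of the permutation.

**Theorem 2.4.** *Let $(f,x)$ be admissible. Then $D_n=O(\log^{-1/2}n)$. If $g$ is non-degenerate, then*
$$\lim_{n\to\infty}\sqrt{\log n}\;D_n(g)=\Lambda:=\mathbb E\Big|\beta_1+\frac{\mu_3}{6\mu_2}(G^2-1)+hV\Big| .\tag{2.5}$$
*Thus $\Lambda=0$ if and only if $\beta_1=\mu_3=h=0$. If $\Lambda=0$ and $g$ is curved, then*
$$\lim_{n\to\infty}\log n\;D_n(g)=\frac1{\sqrt{\theta\mu_2}}\,\mathbb E\Big|\frac{\beta_2}2G+\frac{\mu_4}{24\mu_2}(G^3-3G)\Big|>0,\tag{2.6}$$
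*where $\beta_2=\lim(\operatorname{Var}A_n-\theta\mu_2\log n)$.*

**Theorem 2.5.** *Let $(f,x)$ be admissible and $g$ non-degenerate. Put $D_n^*=\inf_{a,b\in\mathbb R}d_W(aA_n+b,G)$ and $c_*=\log2/(6\sqrt{2\pi})$. Then*
$$\liminf_{n\to\infty}\ \theta\log n\;D_n^*\ \ge\ c_*\frac{\mu_4}{\mu_2^2}\ \ge\ c_* .\tag{2.7}$$
*If $g$ is curved and $\mu_3=0$, then $\theta\log n\,D_n^*\to c_*\mu_4/\mu_2^2$. If $\mu_3\neq0$ or $h>0$, then $D_n^*\asymp\log^{-1/2}n$. For every $x$ of finite type, $c_*$ is the largest lower bound in (2.7) that does not depend on $f$.*

**Corollary 2.6.** *Let $x$ be of finite type.*

1. *For $f(z)=1-z$ and $\mathcal E(x)=\sum_m m^{-1}\log(1-x^m)$,*
$$\sqrt{\log n}\,D_n^{\rm Re}\to\mathbb E\Big|\theta\operatorname{Re}\mathcal E(x)-\frac{3\zeta(3)}{\pi^2}(G^2-1)\Big|>0,$$
$$\sqrt{\log n}\,D_n^{\rm Im}\to\mathbb E\Big|\theta\operatorname{Im}\mathcal E(x)+\frac\pi2V\Big|\ge\frac\pi8 .$$
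2. *If $(f,x)$ is admissible and $|f|\not\equiv1$, then $D_n^{\rm Re}$ is asymptotic to a positive multiple of either $\log^{-1/2}n$ or $\log^{-1}n$. Both cases occur for each such $x$.*

*Proof.* (1) Here $\operatorname{Re}c(s)=-\sum_j\cos(2\pi js)/j$. Hence $\mu_1=0$, $\mu_2=\pi^2/12$ and
$$\mu_3=-\frac34\sum_{j,k\ge1}\frac1{jk(j+k)}=-\frac32\zeta(3).$$
This function is curved, so $h=0$. The imaginary part is $\pi(s-\frac12)$ on $(0,1)$. For it we have $\mu_1=\mu_3=0$ and $\mathcal H=4\mathbb Z$, so $h=\pi/2$.

(2) If $|f|$ is constant, then $\mu_3\ne0$. Otherwise $\log|f|$ is curved: if it were affine on a maximal zero-free arc, then $f$ would have no zeros and $\log|f|$ would be constant by periodicity. So (2.5) and (2.6) give the alternative. To obtain the order $\log^{-1}n$, choose $\omega\in S^1$ with $\operatorname{Re}(\omega\log(1-x))=0$ and take $f(z)=\exp(\operatorname{Re}(\omega z))$. Then $g$ is curved and $\beta_1=\mu_3=0$. ∎

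## 3. Preliminaries

### 3.1. Couplings and the Wasserstein distance

**Lemma 3.1** (Feller coupling; see [1] and [6, Lemma 2.3]). *The $C_m^{(n)}$ can be coupled with independent Poisson variables $Y_m$ of mean $\theta/m$ so that*
$$\mathbb E|C_m^{(n)}-Y_m|\ll\frac1n\Big(1+\frac{b_{n-m}}{b_n}\Big)\qquad(1\le m\le n).$$

**Theorem 3.2** (Bonis [4, Theorem 1]). *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with a finite fourth moment. Then the Wasserstein distance between $X_1+\dots+X_j$ and the normal vector with the same mean and covariance is bounded in $j$.*

Bonis states this for identity covariance and for the quadratic Wasserstein distance, which dominates $d_W$. The form above follows by a change of coordinates on the affine span of the support.

We also need a simple lower bound. Suppose $X$ takes values in a translate of $h\mathbb Z$, and $Y$ is normal with variance tending to infinity. Taking the distance to that translate as test function gives
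$$d_W(X,Y)\ge h/4-o(1).\tag{3.1}$$

### 3.2. Continued fractions

Let $p_k/q_k$ be the convergents of an irrational $t$, with $p_0$ the nearest integer. Then $q_{k+2}\ge2q_k$ and
$$\frac1{2q_{k+1}}<\|q_kt\|=|q_kt-p_k|<\frac1{q_{k+1}},\qquad \|mt\|\ge\|q_kt\|\quad(0<m<q_{k+1}).\tag{3.2}$$
The Denjoy–Koksma inequality [10, Chapter VI] says that a function $\psi$ of total variation $\mathrm{TV}(\psi)$ on $\mathbb R/\mathbb Z$ satisfies
$$\Big|\sum_{m=N+1}^{N+q_k}\psi(mt)-q_k\int\psi\,ds\Big|\le\mathrm{TV}(\psi)\qquad\text{for all }N.\tag{3.3}$$

### 3.3. Admissible pairs

**Lemma 3.3.** *Let $(f,x)$ be admissible and put $\nu_N=\frac1N\sum_{m\le N}\delta_{c(mt)}$. There is $\delta\in(0,1)$ with the following properties.*

1. *For every $p\ge1$, we have $\int|c|^pds<\infty$ and $\sum_{m\le N}|c(mt)|^p=O(N)$.*
2. *$d_W(\nu_N,\nu)=O(N^{-\delta})$.*
3. *Let $E=e^{i\xi g}$. Uniformly in $\xi\in\mathbb R$, in $v,w\in\mathbb T_x$ and in sets $I$ of $H$ consecutive integers,*
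$$\frac1H\sum_{m\in I}E(v-mt)E(mt-w)=\int E(v-s)E(s-w)\,ds+O\big((1+|\xi|)H^{-\delta}\big).$$

*Proof.* For a root of unity all sequences involved are periodic, and the claims are immediate.

Let $x$ be of finite type. Any $H$ consecutive terms of $(mt)$ have discrepancy $O(H^{-\delta_0})$ for some $\delta_0>0$. By Koksma's inequality, the average of a function $\psi$ over them differs from $\int\psi\,ds$ by $O(\mathrm{TV}(\psi)H^{-\delta_0})$. Both facts are in [13, Chapter 2].

For $T\ge1$ put $c^T=\max(\log|f(e(\cdot))|,-T)+i\operatorname{Im}c$. By analyticity, $\log|f|$ and $\arg f$ are piecewise monotone with finitely many pieces. The singularities of $\log|f|$ are logarithmic. Hence $c\in L^p$ and $\mathrm{TV}(c^T)=O(T)$. Moreover, for some $\epsilon>0$, we have $c^T=c$ outside $O(1)$ arcs of length $O(e^{-\epsilon T})$, and $\int|c-c^T|ds=O(e^{-\epsilon T})$.

For (1) and (2), let $T$ be a large multiple of $\log2N$, so that $c^T(mt)=c(mt)$ for $m\le N$. Apply Koksma's inequality to $|c^T|^p$, and to $\psi\circ c^T$ with $\psi$ $1$-Lipschitz.

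For (3), replace $c$ by $c^T$ with $T=1+\log H$. This changes the average and the integral by $O(H^{-\epsilon}+H^{-\delta_0})$. The new integrand has variation $O(|\xi|T)$, so Koksma's inequality applies again. ∎

## 4. Auxiliary bound for the Wasserstein distance

**Theorem 4.1.** *Let $(c_m)$ be a complex sequence with $\sum_{m\le N}|c_m|^p=O(N)$ for some $p>\max(1,1/\theta)$, and put $\nu_N=\frac1N\sum_{m\le N}\delta_{c_m}$. Let $\nu$ be a law on $\mathbb C$ with mean $\mu$ and a finite fourth moment. Let $\mathcal N$ be centred normal with covariance $\theta\int zz^Td\nu$. Then*
$$d_W\Big(\sum_{m\le n}c_mC_m,\ \theta\mu L+\sqrt L\,\mathcal N\Big)\ll1+\sum_{N<n}\frac{d_W(\nu_N,\nu)}N ,$$
*with a constant independent of $n$.*

*Proof.* We first pass to Poisson variables, as in [18, Section 4]. The exponent $p'$ conjugate to $p$ satisfies $(1-\theta)p'<1$. By (2.2), this gives $\frac1n\sum_{m\le n}(b_{n-m}/b_n)^{p'}=O(1)$. Lemma 3.1 and Hölder's inequality then yield $\mathbb E|\sum_{m\le n}c_m(C_m-Y_m)|=O(1)$.

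The sum $\sum_{m\le n}c_mY_m$ is compound Poisson with intensity measure
$$\theta\sum_{m\le n}\frac{\delta_{c_m}}m=\theta\sum_{N\le n}\omega_N\nu_N,\qquad \omega_N=\frac1{N+1}\ \ (N<n),\quad\omega_n=1 .$$
It is therefore a sum of independent compound Poisson variables with rates $\theta\omega_N$ and jump laws $\nu_N$. Couple each jump optimally with a jump of law $\nu$. The expected total cost is $\theta\sum_N\omega_Nd_W(\nu_N,\nu)$, and the term $N=n$ is $O(1)$.

The resulting variable is compound Poisson with jump law $\nu$ and rate $\theta\sum_{m\le n}1/m$. Changing the rate to $\theta\lfloor L\rfloor$ costs $O(1)$. We are left with a sum of $\lfloor L\rfloor$ i.i.d. variables with mean $\theta\mu$, covariance $\theta\int zz^Td\nu$ and a finite fourth moment. Theorem 3.2 applies to this sum. Finally, replacing $\lfloor L\rfloor$ by $L$ in the normal variable costs $O(1)$. ∎

Together with Lemma 3.3, this proves the bound $D_n=O(\log^{-1/2}n)$ in Theorem 2.4.

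## 5. Proof of Theorem 2.2 and Corollary 2.3

Define $K$ by $q_K\le n<q_{K+1}$. For $k\le K$ put
$$\ell_k=\log(q_{k+1}/q_k),\qquad\lambda_k=\min\{\ell_k,\log(n/q_k)\}.$$
Let $P_{n,k}$ be the sum of $\mathbb EC_m^{(n)}$ over the multiples $m<q_{k+1}$ of $q_k$.

**Lemma 5.1.** *We have $P_{n,k}\ll(1+\lambda_k)/q_k+n^{-\theta}$ and $R_{q_k}\gg\ell_k/q_k^\theta$. Furthermore*
$$\sum_{k\le K,\ \lambda_k\ge2}\frac{\ell_k\lambda_k}{q_k}\ \ll\ R_n\ \ll\ 1+\frac{\ell_K}{n^\theta}+\sum_{k\le K}\frac{\ell_k(1+\lambda_k)}{q_k}.\tag{5.1}$$

*Proof.* We use (2.2) throughout. The terms $m\le n/2$ contribute $O((1+\lambda_k)/q_k)$ to $P_{n,k}$. The other terms contribute $O(1/q_k)$ if $\theta\ge1$. If $\theta<1$, they contribute
$$\ll n^{-\theta}\Big(1+\sum_{1\le i\le n/q_k}(iq_k)^{\theta-1}\Big)\ll n^{-\theta}+\frac1{q_k}.$$
The upper bound in (5.1) follows from $R_n\le\sum_k\ell_kP_{n,k}$ and $\sum_{k<K}\ell_k\le L$.

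For the lower bound, keep only the $m=jq_k$ with $j\le e^{\lambda_k/2}$. When $\lambda_k\ge2$, these satisfy $m\le n/2$ and $r_m\ge\ell_k/2$. The bound for $R_{q_k}$ comes from the single term $m=n=q_k$. ∎

*Proof of Theorem 2.2.* The plan is to remove the large negative values of $\log|1-x^m|$ and to apply Theorem 4.1 to what remains. The removed part has one sign, so its effect on the distance is given by its mean.

If $m=jq_k<q_{k+1}$ and $k\ge1$, then (3.2) gives $\|mt\|=j\|q_kt\|\asymp m/(q_kq_{k+1})$. Hence
$$\log|1-x^m|=-r_m-\log q_k+O(1).\tag{5.2}$$
This also holds for $k=0$, where only finitely many $m$ occur. Put
$$\tilde c_m=\log(1-x^m)+r_m,\qquad\tilde w^n=\sum_{m\le n}\tilde c_mC_m,\qquad\tilde\nu_N=\frac1N\sum_{m\le N}\delta_{\tilde c_m}.$$

**Lemma 5.2.** *For every $p\ge1$ we have $\sum_{m\le N}|\tilde c_m|^p=O(N)$. If $q_k\le N<q_{k+1}$ and $k\ge1$, then*
$$d_W(\tilde\nu_N,\nu)\ll\Big(\frac1{q_k}+\frac{B_k}N\Big)\log q_k,\qquad B_k=\sum_{i<k}\frac{q_{i+1}}{q_i}.$$

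We postpone the proof of the lemma. Combined with Theorem 4.1 and $m(f)=0$, it gives
$$e_n:=d_W(\tilde w^n,\sqrt L\,\mathcal N)\ll1+\sum_{1\le k\le K}\frac{\log q_k}{q_k}(1+\lambda_k+B_k).$$
Since $q_{k+2}\ge2q_k$, changing the order of summation yields
$$\sum_{k\le K}\frac{B_k\log q_k}{q_k}\ll\sum_{i<K}\frac{\log q_{i+1}}{q_i}=\sum_{i<K}\frac{\lambda_i+\log q_i}{q_i}.$$
The series $\sum q_k^{-1}\log^2(2q_k)$ converges. By the Cauchy–Schwarz inequality and (5.1),
$$e_n\ll1+\sum_{k\le K}\frac{\lambda_k\log2q_k}{q_k}\ll1+\Big(\sum_{k\le K}\frac{\lambda_k^2}{q_k}\Big)^{1/2}\ll1+\sqrt{R_n}.\tag{5.3}$$

Now $\log Z_n(x)=\tilde w^n-\sum r_mC_m$, and the last sum is nonnegative with mean $R_n$. Thus $\sqrt L\,D_n\le R_n+e_n$. The test function $\operatorname{Re}z$ gives $\sqrt L\,D_n\ge R_n-e_n$. This proves (2.3).

The same argument applies to $D_n^{\rm Re}$. It also applies to $D_n^{\rm weak}$, whose test functions include $\operatorname{Re}z$. These test functions are $\sqrt2$-Lipschitz, and $1$-Lipschitz in the real direction.

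Finally, $\sum mC_m=n$ implies
$$\operatorname{Im}\log Z_n(x)=\pi\sum_m\Big(\{mt\}-\frac12\Big)C_m\in\pi nt+\frac\pi2\mathbb Z .$$
So $\sqrt L\,D_n\ge\pi/8-o(1)$ by (3.1). Together with (2.3), this gives $\sqrt L\,D_n\asymp1+R_n$. ∎

*Proof of Lemma 5.2.* We may assume $k\ge1$. Write $q=q_k$ and $q'=q_{k+1}$. We claim that
$$\#\{m\le N:\ q\nmid m,\ \|mt\|\le y\}\le8Ny\qquad(y>0).\tag{5.4}$$

*Case 1: $N\le q'/2$.* Here $|mt-mp_k/q|\le1/(2q)$, so $\|mt\|\ge\frac12\|mp_k/q\|$ whenever $q\nmid m$. At most $4qy$ nonzero residue classes modulo $q$ can therefore contribute. Each of them occurs at most $2N/q$ times.

*Case 2: $N>q'/2$.* By (3.2), the points $mt$ with $0\le m<q'$ are $1/(2q')$-separated. The count is thus at most $4q'y\le8Ny$.

Integrating (5.4) gives
$$\sum_{m\le N,\ q\nmid m}\log^p\frac1{\|mt\|}\ll N,\qquad\sum_{m\le N,\ q\nmid m}\log^+\frac1{q\|mt\|}\ll\frac Nq.\tag{5.5}$$
By (5.2) we always have $|\tilde c_m|\le\log(1/\|mt\|)+O(1)$. For the at most $N/q$ multiples of $q$ we have $\tilde c_m=O(\log q)$. This proves the moment bound.

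Put $c^\flat(s)=\max(\log|1-e(s)|,-\log q)+i\operatorname{Im}c(s)$. Then $\mathrm{TV}(c^\flat)\ll\log q$. For $s\ne0$ we have $|c(s)-c^\flat(s)|\le\log^+(1/(q\|s\|))$, so $\int|c-c^\flat|ds\ll1/q$. The inequality $\sum_{j\ge1}\log^+(y/j)\le y$ gives $\sum_{m<q}r_m\le B_k$. With (5.5) we obtain
$$\sum_{m\le N}|\tilde c_m-c^\flat(mt)|\ll\frac Nq\log q+B_k .$$

The greedy algorithm splits $\{1,\dots,N\}$ into at most $N/q+B_k$ intervals with lengths among $q_0,\dots,q_k$. For $1$-Lipschitz $\psi$, (3.3) therefore gives
$$\Big|\sum_{m\le N}\psi(c^\flat(mt))-N\int\psi(c^\flat)\,ds\Big|\ll\Big(\frac Nq+B_k\Big)\log q .$$
Adding the three errors proves the lemma. ∎

*Proof of Corollary 2.3.* Since $\log q_{k+1}=\ell_k+\log q_k$, we may replace $\log q_{k+1}$ by $\ell_k$ in all the conditions.

(1) By (2.3), the rate holds if and only if $R_n=O(1)$. We have $\lambda_k\le\ell_k$, with equality for $k<K$. So Lemma 5.1 gives both implications.

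(2) Put $\omega=\frac12-\gamma$. We must decide when $R_n=O(L^\omega)$.

Suppose this holds. Taking $n=q_k$ gives $\ell_k\ll q_k^\theta\log^\omega q_k$. If $\ell_k\ge\max(2,\log q_k)$, take $n=q_{k+1}$. Then $L\le2\ell_k$, and (5.1) gives $\ell_k^{2-\omega}\ll q_k$. For the other $k$, the bound $\ell_k^{2-\omega}=o(q_k)$ is automatic.

Conversely, assume these two bounds on $\ell_k$. Then $\ell_Kn^{-\theta}=O(L^\omega)$. In the last sum of (5.1), the terms with $q_{k+1}\le L^3$ add up to $O(1+\log^2L)$. The terms with $q_k>L^3$ and $k<K$ add up to $O(1)$, because $\ell_k\le L$ for them. At most two terms remain, and their indices tend to infinity with $n$. Each is $O(L^\omega)$, since $\lambda_k\le\ell_k^{1-\omega}L^\omega$.

The proof with $o$ is identical. ∎

## 6. Exact constants for the Wasserstein distance

In this section $(f,x)$ is admissible and $\mu_2>0$. Lemma 3.1 changes $A_n$ by an amount of order one, which is the scale we now have to resolve. We therefore work directly with $\varphi_n(\xi)=\mathbb Ee^{i\xi A_n}$.

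### 6.1. The characteristic function

For a character $\chi$ of $\mathbb T_x$ put $\gamma_\chi(\xi)=\int e^{i\xi g}\bar\chi\,ds$. Denote the trivial character by $\mathbf 1$, and set
$$\rho(\xi)=\max\Big(0,\ \sup_\chi\operatorname{Re}\gamma_\chi(\xi)\Big),\qquad\alpha(\xi)=\theta(\gamma_{\mathbf 1}(\xi)-1).$$

**Lemma 6.1.** *The function $\rho$ is continuous, and $\mathcal H=\{\rho=1\}$ is discrete. If $h>0$, then $A_n$ takes values in a translate of $h\mathbb Z$. If $g$ is curved, then $h=0$ and $\sup_{|\xi|\ge\epsilon}\rho(\xi)<1$ for every $\epsilon>0$.*

*Proof.* Every $\gamma_\chi$ is Lipschitz with constant $\int|g|ds$, so $\rho$ is continuous. Since $\sum|\gamma_\chi|^2=1$, a positive supremum is attained. Thus $\rho(\xi)=1$ exactly when $\xi\in\mathcal H$. For small $\xi\ne0$ we have $|\gamma_\chi|\le\frac12$ for $\chi\ne\mathbf 1$, and $\operatorname{Re}\gamma_{\mathbf 1}=1-\mu_2\xi^2/2+o(\xi^2)<1$. Hence $\mathcal H$ is discrete.

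Let $\xi=2\pi/h$ and $e^{i\xi g}=\chi$ a.e. We claim that equality holds at each point $s=mt$ with $m\geq1$. This is clear if $\mathbb T_x$ is finite or if $g$ is continuous at $s$. Otherwise $g=\arg f$ and $f(x^m)<0$. Let $\tilde g$ be the analytic branch of the argument with $\tilde g(s)=\pi$. Near $s$, the difference $g-\tilde g$ is constant on each side, so $\tilde g$ is affine. Hence $\tilde g\le\pi$ and $g=\tilde g$ on at least one side. The claim follows by one-sided continuity. Consequently $e^{i\xi A_n}=\prod\chi(mt)^{C_m}=\chi(nt)$ is not random.

Suppose $g''\neq0$ on a closed arc $I$. Then clearly $\mathcal H=\{0\}$. Van der Corput's second derivative estimate on $I$ gives $|\gamma_\chi(\xi)|\le1-|I|+O(|\xi|^{-1/2})$, uniformly in $\chi$. Bounded ranges of $\xi$ are covered by continuity. ∎

The next proposition is related to the mean value theorems of [14] and the moment asymptotics of [7], [11]. We need a polynomial error with explicit dependence on $\xi$, and we obtain it by averaging a recursion.

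**Proposition 6.2.** *There are $\epsilon,\xi_0>0$ with the following properties.*

1. *Uniformly in $\xi\in\mathbb R$, we have $|\varphi_n(\xi)|\ll(1+|\xi|)n^{-\epsilon}+L\,n^{-\theta(1-\rho(\xi))/2}$.*
2. *On $[-\xi_0,\xi_0]$, the functions $\Psi_n=n^{-\alpha}\varphi_n$ converge to a smooth function $\Psi$. For each $r$ we have $\|\Psi_n-\Psi\|_{C^r}=O_r(n^{-\epsilon})$.*

*Proof.* Put $E=e^{i\xi g}$ and $\varphi_0=1$. For $v\in\mathbb T_x$ and $n\geq1$ define
$$U_n(v)=\frac\theta{nb_n}\sum_{k=0}^{n-1}b_k\varphi_k\,E(v-kt).\tag{6.1}$$
The weights $\theta b_k/(nb_n)$ add up to $1$, so $|U_n|\le1$. Differentiating (2.1) in $z$ shows that $\varphi_n=U_n(nt)$. Since $(n+1)b_{n+1}=(n+\theta)b_n$, we get
$$U_{n+1}(v)=U_n(v)+\frac\theta{n+\theta}\big(E(v-nt)U_n(nt)-U_n(v)\big).\tag{6.2}$$

Let $\mathcal AU=\theta(E*U-U)$, acting on bounded Borel functions with the supremum norm. The operators $\mathcal P_\tau=e^{\tau\mathcal A}$ with $\tau\ge0$ are contractions.

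Take $1\le H\le\sqrt N$ and put $\eta=H/N$. For $N\le n<N+H$ we have $U_n=U_N+O(\eta)$ and $n+\theta=N(1+O(\eta))$. Sum (6.2) over these $n$, insert (6.1) for $U_N$, and apply Lemma 3.3(3) to each term. This gives
$$U_{N+H}=U_N+\eta\,\mathcal AU_N+O\big(\eta^2+\eta(1+|\xi|)H^{-\delta}\big).$$
As $\mathcal P_{\log(1+\eta)}=I+\eta\mathcal A+O(\eta^2)$, it follows that
$$U_{N+H}=\mathcal P_{\log(1+\eta)}U_N+O\big((1+|\xi|)N^{-(1+\delta)/2}\big).$$
We go from $M$ to $n$ in steps $H=\lfloor\sqrt N\rfloor$, with a shorter last step if needed. There are $O(2^{j/2})$ steps with $2^j\le N<2^{j+1}$. By contractivity the errors add, so
$$U_n=\mathcal P_{\log(n/M)}U_M+O\big((1+|\xi|)M^{-\delta/2}\big).\tag{6.3}$$

If $|U|\le1$, then $\sum_\chi|\gamma_\chi\hat U(\chi)|\le1$ by Parseval's identity. Expanding the exponential therefore gives, at every point,
$$\mathcal P_\tau U=e^{-\theta\tau}U+e^{-\theta\tau}\sum_\chi\big(e^{\theta\tau\gamma_\chi}-1\big)\hat U(\chi)\,\chi .\tag{6.4}$$
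Since $|e^z-1|\le|z|e^{\max(0,\operatorname{Re}z)}$, the right side is bounded by $(1+\theta\tau)e^{-\theta\tau(1-\rho)}$. Taking $M=\lceil\sqrt n\rceil$ proves (1).

For (2), choose $\xi_0$ so that $|\gamma_\chi|\le\frac12$ for $\chi\neq\mathbf 1$ and $|\xi|\le\xi_0$. Keep the same $M$. By (6.3) and (6.4), there is $\epsilon_1>0$ with
$$\varphi_{n'}=(n'/M)^\alpha\,\hat U_M(\mathbf 1)+O(n^{-4\epsilon_1})\qquad(n\le n'\le2n).$$
Decrease $\xi_0$ until $|\alpha|\le\epsilon_1$. Then $\|\Psi_{n'}-\Psi_n\|_{C^0}\ll n^{-3\epsilon_1}$.

Admissibility gives $g(mt)=O(L)$ for $m\le n$. The number of cycles is a sum of independent Bernoulli variables with total mean $O(L)$. Thus $\mathbb E|A_n|^r\ll_r L^{2r}$, and so $\|\Psi_n\|_{C^{2r}}\ll_r n^{\epsilon_1}L^{4r}$. The interpolation inequality $\|u\|_{C^r}\ll_r\|u\|_{C^0}^{1/2}\|u\|_{C^{2r}}^{1/2}$ now gives
$$\|\Psi_{n'}-\Psi_n\|_{C^r}\ll_r n^{-\epsilon_1}L^{2r}.$$
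Summing over dyadic ranges proves (2). ∎

By (2), the $r$-th cumulant of $A_n$ is $\theta\mu_rL+\beta_r+O(n^{-\epsilon})$, where $\beta_r=i^{-r}(\log\Psi)^{(r)}(0)$. In particular, the limit defining $\beta_2$ exists.

This $\beta_1$ agrees with the one in Section 2. Indeed, (2.1) gives
$$(1-z)^\theta\sum_nb_n\,\mathbb E\Big[A_n-\mu_1\sum_mC_m\Big]z^n=\theta\sum_m\frac{g(mt)-\mu_1}mz^m .$$
It remains to let $z\uparrow1$, using Abel's theorem and $\mathbb E\sum_mC_m=\theta L-\theta\Gamma'(\theta)/\Gamma(\theta)+o(1)$.

### 6.2. An Edgeworth expansion in $L^1$

We follow the classical smoothing method. Put
$$\sigma^2=\theta\mu_2L,\qquad X_n=\frac{A_n-\theta\mu_1L-\beta_1}\sigma,\qquad\kappa_3=\frac{\mu_3}{6\mu_2},\qquad\kappa_4=\frac{\mu_4}{24\mu_2}.$$
Let $F_n$, $F_n^*$ and $\Phi$ be the distribution functions of $X_n$, $X_n+hV/\sigma$ and $G$. With the monic Hermite polynomials $\mathrm{He}_j$, set
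$$\mathcal F_n=\Phi-\Phi'\cdot\Big(\frac{\kappa_3}\sigma\mathrm{He}_2+\frac1{\sigma^2}\Big(\frac{\beta_2}2\mathrm{He}_1+\kappa_4\mathrm{He}_3+\frac{\kappa_3^2}2\mathrm{He}_5\Big)\Big).$$
Fix a random variable $J$ with all moments finite whose characteristic function is supported in $[-1,1]$. Let $\mathcal S_T$ denote convolution with the law of $J/(T\sigma)$.

**Lemma 6.3.** *If $\xi_0$ is small enough, then:*

1. *$\|\mathcal S_{\xi_0}(F_n-\mathcal F_n)\|_1=O(\sigma^{-5/2})$;*
2. *$\|F_n-\mathcal F_n\|_1=O(\sigma^{-5/2})$ if $g$ is curved;*
3. *$\|F_n^*-\mathcal F_n\|_1=o(\sigma^{-1})$.*

*Proof.* Let $|u|\le\xi_0\sigma$ and let $n$ be large. Proposition 6.2(2) and Taylor's formula give $\mathbb Ee^{iuX_n}=\exp(-u^2/2+Q(u))$, where
$$Q(u)=\frac{\kappa_3}\sigma(iu)^3+\frac1{\sigma^2}\Big(\frac{\beta_2}2(iu)^2+\kappa_4(iu)^4\Big)+O\Big(\frac{|u|+|u|^5}{\sigma^3}\Big).\tag{6.5}$$
For small $\xi_0$ we have $|Q(u)|\le u^2/8+O(1)$. We write hats for Fourier–Stieltjes transforms. Expanding $e^Q$ to second order yields
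$$|\hat F_n(u)|\ll e^{-u^2/4},\qquad|\hat F_n(u)-\hat{\mathcal F}_n(u)|\ll\sigma^{-3}|u|e^{-u^2/4}\qquad(|u|\le\xi_0\sigma).\tag{6.6}$$

Let $F$ be $F_n$ or $F_n^*$, and let $T\ge\xi_0$. By the cumulant estimates, the eighth moment of $X_n$ is bounded. Hence $|\mathcal S_T(F-\mathcal F_n)(y)|\ll|y|^{-8}$. We use this for $|y|>\sigma^{1/2}$ and Fourier inversion for the other $y$. This gives
$$\|\mathcal S_T(F-\mathcal F_n)\|_1\ll\sigma^{1/2}\int_{|u|\le T\sigma}|\hat F(u)-\hat{\mathcal F}_n(u)|\frac{du}{|u|}+\sigma^{-3}.\tag{6.7}$$
Removing $\mathcal S_T$ changes the left side by $O(1/(T\sigma))$, because $F-\mathcal F_n$ has total variation $O(1)$.

Claim (1) follows from (6.6) and (6.7).

For (2), take $T=\sigma^2$. By Lemma 6.1 and Proposition 6.2(1), the range $\xi_0\sigma\le|u|\le\sigma^3$ contributes at most a negative power of $n$.

For (3), fix $T$. We have $\hat F_n^*(u)=\hat F_n(u)\,\mathbb Ee^{i\xi hV}$ with $\xi=u/\sigma$. We split the integral in (6.7) into three ranges.

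* For $|\xi|\le\xi_0$, the last factor is $1+O(u^2/\sigma^2)$. By (6.6), this range contributes $O(\sigma^{-2})$.
* Suppose $|\xi|>\xi_0$ and $|\xi-\xi'|\le\xi_0$ for some nonzero $\xi'\in\mathcal H$. The last factor vanishes at $\xi'$, so it is $O(|\xi-\xi'|)$. By Lemma 6.1 and (6.6), $|\varphi_n(\xi)|=|\varphi_n(\xi-\xi')|\ll e^{-\sigma^2(\xi-\xi')^2/4}$. These ranges contribute $O_T(\sigma^{-2})$.
* On the remaining range $\rho$ is bounded away from $1$. Its contribution is at most a negative power of $n$.

Hence $\limsup\sigma\|F_n^*-\mathcal F_n\|_1\ll1/T$. Letting $T\to\infty$ proves (3). ∎

### 6.3. Proof of Theorems 2.4 and 2.5

*Proof of Theorem 2.4.* The bound for $D_n$ was proved in Section 4. By scaling,
$$\sqrt L\,D_n(g)=\sigma\,\|F_n-\Phi(\cdot+\beta_1/\sigma)\|_1 .\tag{6.8}$$
Uniformly for bounded $a$, Taylor's formula gives
$$\sigma\big(\Phi(y+a/\sigma)-\mathcal F_n(y)\big)=\Phi'(y)\big(a+\kappa_3(y^2-1)\big)+O(\sigma^{-1}e^{-y^2/4}).\tag{6.9}$$

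*Case 1: $h=0$.* Here $F_n^*=F_n$, so (2.5) follows from Lemma 6.3(3), (6.8) and (6.9).

*Case 2: $h>0$.* The variable $X_n$ lives on a lattice of mesh $\Delta=h/\sigma$. Let $z_j$ be the midpoints between consecutive lattice points. Then $F_n(y)=F_n^*(z_j)$ for $|y-z_j|<\Delta/2$, and $F_n^*$ is affine on each $[z_j,z_{j+1}]$.

The piecewise affine interpolant of $\mathcal F_n$ at the $z_j$ is within $O(\Delta^2)$ of $\mathcal F_n$ in $L^1$. For an affine function on an interval, the mean modulus is comparable to the sum of the moduli at the endpoints. Lemma 6.3(3) therefore gives
$$\Delta\sum_j|F_n^*(z_j)-\mathcal F_n(z_j)|=o(\sigma^{-1}).$$
Thus (6.8) equals
$$\Delta\sum_j\int_{-1/2}^{1/2}\sigma\Big|\Phi\Big(z_j+\frac{\beta_1+hv}\sigma\Big)-\mathcal F_n(z_j)\Big|\,dv+o(1).$$
By (6.9) this is, up to $o(1)$, a Riemann sum converging to $\Lambda$.

Finally, let $\Lambda=0$ and let $g$ be curved. Then $\beta_1=\kappa_3=0$, and Lemma 6.3(2) gives
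$$\sigma^2\|F_n-\Phi\|_1\to\mathbb E\big|\tfrac12\beta_2G+\kappa_4(G^3-3G)\big|.$$
Together with (6.8), this is (2.6). The limit is positive because $\kappa_4>0$. ∎

*Proof of Theorem 2.5.* Theorem 2.4 gives $D_n^*=O(\sigma^{-1})$. Choose $a$ and $b$ attaining $D_n^*$ up to a factor $1+o(1)$. By symmetry we may take $a>0$. Write $aA_n+b=(X_n-y_n)/s_n$. The convergence of types theorem gives $y_n\to0$ and $s_n\to1$. If $\Phi_n$ is the distribution function of $y_n+s_nG$, then
$$\varepsilon_n:=\|F_n-\Phi_n\|_1\sim D_n^* .$$

The characteristic functions of $F_n$ and $\Phi_n$ differ by at most $|u|\varepsilon_n$. Comparing their logarithms at $u=1$ and $u=2$ with the help of (6.5), we find
$$|\kappa_3|/\sigma+|y_n|+|s_n-1|\ll\varepsilon_n+\sigma^{-2}.\tag{6.10}$$
So $D_n^*\gg\sigma^{-1}$ if $\mu_3\ne0$. By (3.1), the same is true if $h>0$.

To prove (2.7), consider a subsequence on which $\sigma^2\varepsilon_n$ has a finite limit. By (6.10), $\kappa_3=0$, and we may assume that $\sigma^2y_n$ and $\sigma^2(s_n-1)$ converge. Then
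$$\sigma^2(\Phi_n-\mathcal F_n)(y)\to\Phi'(y)\,(a_0+a_1y+\kappa_4y^3)\quad\text{in }L^1,$$
where $a_0=-\lim\sigma^2y_n$ and $a_1=\frac12\beta_2-3\kappa_4-\lim\sigma^2(s_n-1)$. The operators $\mathcal S_{\xi_0}$ are contractions of $L^1$ and tend strongly to the identity. Lemma 6.3(1) therefore gives
$$\lim\sigma^2\varepsilon_n\ge\mathbb E|a_0+a_1G+\kappa_4G^3| .$$

By symmetry and convexity, the right side is smallest for $a_0=0$. Furthermore
$$\mathbb E|G^3-\lambda G|=\sqrt{2/\pi}\int_0^\infty|2u-\lambda|e^{-u}du .$$
This is smallest at $\lambda=2\log2$, where it equals $2\sqrt{2/\pi}\,\log2$. Since $\theta L=\sigma^2/\mu_2$ and $\mu_4\ge\mu_2^2$, we obtain (2.7).

If $g$ is curved and $\mu_3=0$, choose $y_n=0$ and choose $s_n$ so that $a_1=-2\kappa_4\log2$. Lemma 6.3(2) shows that the lower bound is then attained in the limit.

Finally, let $x$ be of finite type and take $f(z)=\exp(\tanh(B\operatorname{Re}z))$. The function $g(s)=\tanh(B\cos2\pi s)$ is curved and has $\mu_3=0$. As $B\to\infty$ we have $\mu_4/\mu_2^2\to1$. Hence $c_*$ cannot be increased. ∎

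## 7. Three counterexamples

### 7.1. Changing the normal law does not restore the rate

By Corollary 2.3, the rate $O(\log^{-1/2}n)$ holds whenever $\log q_{k+1}=O(q_k^a)$ for some $a<\min(\theta,\frac12)$. This threshold remains sharp if the mean and variance of the normal law may be chosen freely.

**Proposition 7.1.** *Let $\min(\theta,\frac12)<a<1$ and $\log q_{k+1}\sim q_k^a$. Then*
$$\limsup_{n\to\infty}\ \sqrt{\log n}\ \inf_{Y\text{ normal}}d_W\Big(\frac{\log|Z_n(x)|}{\sqrt{\log n}},\,Y\Big)=\infty .$$

*Proof.* Take $n=q_k$ if $a>\theta$, and $n=q_{k+1}-1$ otherwise. Put $\sigma^2=\theta\pi^2L/12$. In the first case, Lemma 5.1 gives $R_n\gg q_k^{a-\theta}$ and $P_{n,k}\ll q_k^{-\theta}$. In the second case it gives $R_n\gg q_k^{2a-1}$ and $P_{n,k}\ll q_k^{a-1}$.

In both cases $R_n\to\infty$ and $(R_n+\sigma)P_{n,k}=o(R_n)$. The terms $m<q_k$ contribute $O(\log^2q_k)=o(R_n)$ to $R_n$. Also $e_n=o(R_n)$ by (5.3).

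Let $X=\log|Z_n(x)|$, let $Y$ be normal, and put $D=d_W(X,Y)$. Let $\psi(y)$ be $y$ truncated at $\pm(R_n+\sigma)$. We have $\mathbb E\psi(Y-\mathbb EY)=0$ and $|\mathbb EY+R_n|\le D+e_n$. Hence
$$\mathbb E\psi(X+R_n)\le2D+e_n .$$
On the other hand, $X=\operatorname{Re}\tilde w^n-\sum r_mC_m$. A cycle with length divisible by $q_k$ occurs with probability at most $P_{n,k}$. Therefore
$$\mathbb E\psi(X+R_n)\ge\mathbb E\psi(\sigma G+R_n)-o(R_n).$$
Finally,
$$\mathbb E\psi(\sigma G+R_n)=\int_0^{R_n}\mathbb P\big(|\sigma G+y|<R_n+\sigma\big)\,dy\ge R_n\,\mathbb P(|G|<1).$$
So $D\gg R_n$, uniformly in $Y$. ∎

### 7.2. A condition on the zeros is needed

**Proposition 7.2.** *Let $x$ not be a root of unity. For a dense $G_\delta$ set of $\omega\in S^1$, the function $f(z)=1-\omega z$ vanishes at no $x^m$, and $\limsup D_n^{\rm Re}=\infty$.*

*Proof.* Consider the $\omega\notin\{x^{-m}:m\ge1\}$ such that $|1-\omega x^n|<\exp(-e^n)$ for infinitely many $n$. They form a dense $G_\delta$ set. For these $n$, (2.2) gives
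$$\mathbb E\operatorname{Re}w^n(f)(x)\le O(L)-\epsilon\, e^nn^{-\theta}$$
with some $\epsilon>0$, whereas $m(f)=0$. ∎

### 7.3. Intermediate rates at roots of unity

Theorem 2.4 gives no second-order rate when $\Lambda=0$ and $g$ is not curved. In general there is none.

**Proposition 7.3.** *Let $x=e(1/10)$ and let $\varepsilon_n>0$ tend to zero. There is a positive real analytic $f$ with $\sqrt{\log n}\,D_n^{\rm Re}\to0$ such that $\sqrt{\log n}\,D_n^{\rm Re}>\varepsilon_n$ for infinitely many $n$.*

*Proof.* For $\lambda\in\mathbb R$, let $u$ be the odd $5$-periodic function on $\mathbb Z$ with $u(1)=1$ and $u(2)=\lambda$. Put $v(m)=u(m)-2u(m/2)$, where $u(m/2)=0$ for odd $m$. Then $v$ is odd and $10$-periodic, and $\sum v(m)/m=0$.

Let $f$ be the exponential of a real trigonometric polynomial with $\log f(x^m)=v(m)$. Then $\mu_1=\mu_3=\beta_1=0$, so $\Lambda=h/4$. The values of $v$ lie in $\mathbb Z+\lambda\mathbb Z$ and include $v(1)=1$ and $v(3)=-\lambda$. Hence $h>0$ exactly when $\lambda$ is rational.

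The distance $D_n^{\rm Re}$ is continuous in $\lambda$. For each $N$, the set of $\lambda$ with $\sqrt L\,D_n^{\rm Re}>\varepsilon_n$ for some $n\ge N$ is therefore open. By (2.5) it contains $\mathbb Q$. By Baire's theorem, some irrational $\lambda$ lies in all these sets, and for this $\lambda$ we have $\Lambda=0$. ∎

## References

[1] R. Arratia, A. D. Barbour and S. Tavaré. Poisson process approximations for the Ewens sampling formula. *Ann. Appl. Probab.* 2 (1992), 519–535.

[2] R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures: a Probabilistic Approach.* EMS, Zürich, 2003.

[3] M. Balazard and B. Martin. Sur certaines équations fonctionnelles approchées, liées à la transformation de Gauss. arXiv:1807.05719.

[4] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178 (2020). arXiv:1905.13615.

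[5] N. Cook and O. Zeitouni. Maximum of the characteristic polynomial for a random permutation matrix. *Comm. Pure Appl. Math.* 73 (2020). arXiv:1806.07549.

[6] K. Dang and D. Zeindler. The characteristic polynomial of a random permutation matrix at different points. *Stochastic Process. Appl.* 124 (2014). arXiv:1110.4514.

[7] P.-O. Dehaye and D. Zeindler. On averages of randomized class functions on the symmetric groups and their asymptotics. arXiv:0911.4038.

[8] C.-G. Esseen. On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm* 121 (1958).

[9] B. M. Hambly, P. Keevash, N. O'Connell and D. Stark. The characteristic polynomial of a random permutation matrix. *Stochastic Process. Appl.* 90 (2000), 335–346.

[10] M. R. Herman. Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49 (1979), 5–233.

[11] C. Hughes, J. Najnudel, A. Nikeghbali and D. Zeindler. Random permutation matrices under the generalized Ewens measure. *Ann. Appl. Probab.* 23 (2013). arXiv:1109.5010.

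[12] J. P. Keating and N. C. Snaith. Random matrix theory and $\zeta(1/2+it)$. *Comm. Math. Phys.* 214 (2000), 57–89.

[13] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, New York, 1974.

[14] E. Manstavičius. Additive and multiplicative functions on random permutations. *Lithuanian Math. J.* 36 (1996), 400–408.

[15] E. Manstavičius. The Berry–Esseen bound in the theory of random permutations. *Ramanujan J.* 2 (1998), 185–199.

[16] J. R. Wilton. An approximate functional equation with applications to a problem of Diophantine approximation. *J. Reine Angew. Math.* 169 (1933), 219–237.

[17] V. Zacharovas. Central limit theorem in the symmetric group. *Liet. Mat. Rink.* 39 (III) (1999), 117–122.

[18] D. Zeindler. Central limit theorem for multiplicative class functions on the symmetric group. *J. Theoret. Probab.* 26 (2013). arXiv:1010.5361.
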